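# Efficiency of distance covariance tests for long-range dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether distance covariance gives an efficient test for independence of two long-range dependent time series, and we show that it does not. For Gaussian series with arbitrarily mild long memory, its p-value decays subexponentially at every ergodic alternative. For subordinated Gaussian series the same holds at all sufficiently weak alternatives. As a remedy we propose to centre the empirical characteristic functions within blocks. With blocks of suitable fixed length, the resulting test has exponentially small p-values and detects local Gaussian alternatives at the rate $n^{-1/2}$, whatever the memory parameters. With about $\log(1/\alpha)$ blocks, it attains the minimax separation rate over a class of Gaussian alternatives, uniformly in the level $\alpha$. The proofs rest on a new Hoeffding inequality, which is of separate interest: weighted sums of a bounded function of a long-range dependent Gaussian process are sub-Gaussian on the scale of the same weighted sums of the Gaussian process.

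## 1. Introduction

Suppose that two stationary time series $(X_j)$ and $(Y_j)$ are observed at times $1,\dots,n$, and that we wish to decide whether they are independent. Székely, Rizzo and Bakirov (2007) measure dependence by the distance covariance

$$\operatorname{dcov}(X,Y)=\iint|\varphi_{X,Y}(s,t)-\varphi_X(s)\varphi_Y(t)|^2\,s^{-2}t^{-2}\,ds\,dt,$$

where $\varphi_{X,Y},\varphi_X,\varphi_Y$ are the joint and marginal characteristic functions of $(X_1,Y_1)$. Inserting empirical characteristic functions gives the statistic $\operatorname{dcov}_n$.

Betken and Dehling (2021) study this statistic for series subordinated to long-range dependent (LRD) Gaussian processes with LRD parameters $D_\xi,D_\eta\in(0,1)$. They prove consistency and find two regimes under the hypothesis. If both parameters exceed $1/2$, then $\operatorname{dcov}_n$ has the classical order $1/n$. For Gaussian series with $D_\xi+D_\eta<1$, it has order $n^{-D_\xi-D_\eta}$, up to slowly varying factors. This raises a question: how much of the cost of long memory is due to the testing problem, and how much is due to the statistic?

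For independent observations, minimax rates of kernel tests were obtained by Albert et al. (2022), and Bahadur efficiencies of other independence tests by Baringhaus and Grübel (2026), among others. Diz-Castro et al. (2026) treat local alternatives under weak dependence. Haugh (1976) and, for long memory, Shao (2009) develop tests for linear cross-dependence. Boguslavskaya (2026) obtains optimal local power for smoothly transformed fractional Brownian motions. We know of no results on p-value rates or minimax rates for distance covariance under long memory.

In this paper we show that the slow rate is unavoidable in the worst case at a fixed level, but that $\operatorname{dcov}_n$ is inefficient in three other respects.

- Its exact slope in the sense of Bahadur (1967) vanishes, even in the regime where its limit theory looks classical.
- If $D_\xi+D_\eta<1$, it misses the minimax rate as soon as the level tends to zero, however slowly.
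- In the same regime, it misses local alternatives that can be detected at the rate $n^{-1/2}$.

All three defects have one cause. A simultaneous level shift in two independent LRD series is only subexponentially unlikely, and $\operatorname{dcov}_n$ takes it for dependence.

We therefore cut the sample into $K=\lfloor n/m\rfloor$ consecutive blocks of length $m$ and mark the empirical characteristic functions of block $k$ by a superscript $[k]$. The *locally centred distance covariance* is

$$\operatorname{dcov}_{n,m}=\iint|\Delta_{n,m}(s,t)|^2s^{-2}t^{-2}\,ds\,dt,\qquad 
\Delta_{n,m}(s,t)=\frac1K\sum_{k=1}^K\Big(\varphi^{[k]}_{X,Y}(s,t)-\varphi^{[k]}_X(s)\varphi^{[k]}_Y(t)\Big).$$

Thus $\operatorname{dcov}_{n,n}=\operatorname{dcov}_n$. Pooling covariances over strata goes back at least to Mantel and Haenszel (1959), and local detrending of LRD series is familiar from Podobnik and Stanley (2008). We prove that this modification removes all three defects.

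Our main tool is a concentration inequality for sums $\sum c_ja(\xi_j)$. For bounded $a$, earlier bounds follow from Chen, Dafnis and Paouris (2015, Theorem 1) and from Zou and Vershynin (2026); see also Barber and Kolar (2018, Lemma 4.5). Their variance proxy is $\sum c_j^2$ times the largest eigenvalue or the condition number of the covariance matrix. Under long memory these grow like $n^{1-D}$. We obtain the proxy $\operatorname{Var}(\sum c_j\xi_j)$, which takes full account of cancellation among the weights.

Section 2 states the results. Section 3 outlines the proofs, and Section 4 translates the results into sample sizes and describes their limits. Complete proofs are in the appendix.

## 2. Main results

### 2.1. Basic notations and outline of approach

Let $X_j=G_1(\xi_j)$ and $Y_j=G_2(\eta_j)$, where $(\xi_j)$ and $(\eta_j)$ are stationary Gaussian processes with mean $0$ and variance $1$. Spectral densities are normalized by $\rho_\xi(h)=\operatorname{Cov}(\xi_0,\xi_h)=\frac1{2\pi}\int_{-\pi}^\pi e^{ih\lambda}f_\xi(\lambda)\,d\lambda$. For a measurable function $a$, put

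$$[a]=\sup_{y,z}\frac{|a(y)-a(z)|}{1+|y-z|}.$$

The following assumptions hold throughout, except in Theorem 2.6.

**Assumption 1.** We have $f_\xi(\lambda)=|\lambda|^{D_\xi-1}L_\xi(1/|\lambda|)$ with $D_\xi\in(0,1)$. The function $L_\xi$ is slowly varying at infinity and bounded away from $0$ and $\infty$ on compact subsets of $[1/\pi,\infty)$. The same holds for $\eta$.

**Assumption 2.** The functions $G_1,G_2$ are not almost everywhere constant, and $[G_1],[G_2]<\infty$.

Assumption 1 covers LRD fractional Gaussian noise and invertible LRD FARIMA processes. Assumption 2 allows bounded and Lipschitz transformations. Other data can first be passed through the arctangent, which does not change the testing problem.

Let $Z$ be standard normal and $J_i(s)=\operatorname E[Ze^{isG_i(Z)}]$. We speak of *Hermite rank one* if neither $J_1$ nor $J_2$ vanishes identically. This holds for monotone $G_1,G_2$.

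An *alternative* is a stationary joint law of the two series with the given marginal processes, and $P_0$ is the law under independence. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $f_\xi,f_\eta,G_1,G_2$. Put

$$d_\xi(m)^2=m^{-D_\xi}L_\xi(m),\qquad d_\eta(m)^2=m^{-D_\eta}L_\eta(m),\qquad \varepsilon_m^2=\frac1m\int_{1/m}^\pi f_\xi f_\eta\,d\lambda .$$

Then $\varepsilon_m\to0$. With $\theta=D_\xi+D_\eta$, Karamata's theorem gives $\varepsilon_m\asymp m^{-1/2}$ for $\theta>1$ and $\varepsilon_m\asymp d_\xi(m)d_\eta(m)$ for $\theta<1$.

We write $\|\cdot\|$ for the norms of $L^2(\mathbb R,s^{-2}ds)$ and $L^2(\mathbb R^2,s^{-2}t^{-2}ds\,dt)$, and $|\cdot|$ for Euclidean and $\ell^2$ norms. Let

$$U_j(s)=e^{isX_j}-\varphi_X(s),\qquad V_j(t)=e^{itY_j}-\varphi_Y(t),\qquad \delta=\operatorname{dcov}(X,Y)^{1/2}=\|\operatorname E\,U_1\otimes V_1\|.$$

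Let $N=Km$, let $B$ be the orthogonal projection of $\mathbb R^N$ that subtracts block means, and let $\bar U_k,\bar V_k$ be the means over block $k$. Then

$$\Delta_{n,m}=\frac1N\sum_{i,j\le N}B_{ij}\,U_i\otimes V_j=\frac1N\sum_{j\le N}U_j\otimes V_j-\frac1K\sum_{k\le K}\bar U_k\otimes\bar V_k. \tag{1}$$

Under the hypothesis we use the first form, in which $B$ suppresses low frequencies. Under alternatives we use the second, whose last term is controlled by the marginal laws alone.

To compare statistics, we give each its exact critical value. Let $q_{n,m}(\alpha)$ be the smallest $q$ with $P_0(\|\Delta_{n,m}\|>q)\le\alpha$. The *test with block length $m$* rejects if $\|\Delta_{n,m}\|>q_{n,m}(\alpha)$. Its p-value $p_{n,m}$ is $P_0(\|\Delta_{n,m}\|\ge y)$, evaluated at the observed value $y$.

### 2.2. Main theorems

Under the hypothesis, $\Delta_{n,m}$ concentrates like an average of $K$ independent terms.

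**Theorem 2.1.** *For all $1\le m\le n$ and $x\ge2$,*

$$P_0\Big(\|\Delta_{n,m}\|\ge C\Big\{\varepsilon_m\sqrt{x/K}+d_\xi(m)d_\eta(m)\,x/K\Big\}\Big)\le e^{-x}.$$

The ordinary distance covariance has $K=1$, and its tail is indeed heavy. Put

$$\nu_n=d_\xi(n)^{-2}+d_\eta(n)^{-2},\qquad \chi_n(x)=\min\{1,\sqrt x\,d_\xi(n)\}\,\min\{1,\sqrt x\,d_\eta(n)\},$$

and note that $\nu_n=o(n)$.

**Theorem 2.2.**

*(i) There is $\delta_0\in(0,\infty]$ such that, for each $y<\delta_0$ and all large $n$,*
$$P_0(\|\Delta_{n,n}\|\ge y)\ge\exp(-C_y\nu_n).$$
*If $G_1$ or $G_2$ is unbounded, then $\delta_0=\infty$.*

*(ii) For Hermite rank one and all $n,x\ge2$, we have $q_{n,n}(e^{-x})\ge c\,\chi_n(x)-C\varepsilon_n$.*

The two theorems lead to different rates for the p-values. The next result assumes nothing about the joint law beyond ergodicity.

**Theorem 2.3.** *Consider an ergodic alternative with $\delta>0$. The following statements hold almost surely.*

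*(i) If $\delta<\delta_0$, then $\log p_{n,n}=O(\nu_n)$. In particular, $n^{-1}\log p_{n,n}\to0$.*

*(ii) If $m$ is fixed and $\delta\ge C\varepsilon_m$, then $\limsup_n n^{-1}\log p_{n,m}\le-1/m$.*

**Remark 2.1.**

(i) The block length need not be chosen in advance. The Bonferroni p-value $n\min_{m\le n}p_{n,m}$ is exponentially small at every ergodic alternative with $\delta>0$. If $L_\xi,L_\eta\asymp1$ and $\theta\ne1$, its exponent is at least $c\,\delta^{2/\min(\theta,1)}$.

(ii) All results apply to the pairs $(X_j,Y_{j+h})$. A further Bonferroni correction over $|h|<n$ covers dependence at any lag and leaves the exponent unchanged. By contrast, a weighted sum of ordinary distance cross-covariances with weights $a_h\ge0$ is at least $a_0\operatorname{dcov}_n$. For $a_0>0$ it inherits the heavy tail of Theorem 2.2.

(iii) Exponential decay does not require knowledge of the memory parameters. The proof of Theorem 2.1 also gives
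$$P_0\big(\|\Delta_{n,m}\|\ge C\{\sqrt{x/K}+x/K\}\big)\le e^{-x}.$$
Here $C$ depends only on $[G_1]$, $[G_2]$ and a number $\kappa$ such that both spectral densities lie between $1/\kappa$ and $\kappa\pi/|\lambda|$.

We turn to uniform power. An alternative is *Gaussian* if $(\xi_j,\eta_j)$ is a stationary bivariate Gaussian process. We then write $r(h)=\operatorname{Cov}(\xi_0,\eta_h)$. For Hermite rank one, let $\mathcal G$ be the class of Gaussian alternatives with

$$|r(0)|\le r_0:=\frac{\|J_1\|\|J_2\|}{2(\operatorname E\|U_1\|^2\operatorname E\|V_1\|^2)^{1/2}} .$$

By the Cauchy–Schwarz inequality, $r_0\le1/2$. There is no condition on the other lags.

**Theorem 2.4.** *Assume Hermite rank one. Let $\alpha=e^{-x}$ with $2\le x\le n$, and let $m=\lfloor n/x\rfloor$.*

*(i) For each $\beta\in(0,1)$ there are $C_\beta$ and $n_\beta$, not depending on $x$, with the following property. For $n\ge n_\beta$, the level-$\alpha$ test with block length $m$ has power at least $1-\beta$ against every alternative in $\mathcal G$ with $\delta\ge C_\beta\varepsilon_m$.*

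*(ii) There is an alternative in $\mathcal G$ with $\delta\ge c\,\varepsilon_m$ against which every level-$\alpha$ test has power at most $1/2$.*

The minimax separation rate is therefore $\varepsilon_{\lfloor n/\log(1/\alpha)\rfloor}$. The optimal block length does not depend on the memory parameters.

**Remark 2.2.** At a fixed level the ordinary test also attains the minimax rate $\varepsilon_n$, by Theorem 2.1 and Corollary 3.1 below. The exponent in Theorem 2.3(ii) is optimal in the worst case, up to the constant in the condition on $\delta$; see the end of the proof of Theorem 2.4.

**Corollary 2.1.** *In the setting of Theorem 2.4, let $x=x_n\to\infty$ and $x_n=o(n)$. Suppose that $\theta<1$, or that $\theta>1$ and $x_n\,n\,d_\xi(n)^2d_\eta(n)^2\to\infty$. Then $\varepsilon_m=o(\chi_n(x_n))$. Along every sequence in $\mathcal G$ with $\varepsilon_m\ll\delta\ll\chi_n(x_n)$, the power of the locally centred test tends to $1$, while the power of the ordinary test tends to $0$.*

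Local centring also helps at a fixed level, when the alternative approaches the hypothesis along a fixed direction.

**Theorem 2.5.** *Assume Hermite rank one and fix $\alpha\le e^{-2}$. Let $r$ be the cross-covariance function of a Gaussian alternative with $r(0)\ne0$. Consider the Gaussian alternatives with cross-covariance $\tau_nr$, where $\tau_n\downarrow0$.*

*(i) If $\sqrt n\,\tau_n\to\infty$, then for every sufficiently large fixed $m$ the test with block length $m$ has power tending to $1$.*

*(ii) If $\theta<1$ and $\tau_n=o(\varepsilon_n)$, the upper limit of the power of the ordinary test is at most $C/\log(1/\alpha)$.*

For $\theta<1$, the ranges in (i) and (ii) overlap by a power of $n$.

### 2.3. A Hoeffding inequality for subordinated LRD processes

Call $g:(0,\pi]\to[1,\infty)$ an *envelope* if $g(\pi)=1$, $g$ is nonincreasing, and $\lambda g(\lambda)$ is nondecreasing. Examples are $(\pi/\lambda)^{1-D}$ for $0\le D\le1$. For a finitely supported real sequence $c$, put

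$$\hat c(\lambda)=\sum_jc_je^{ij\lambda},\qquad |c|_g^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat c(\lambda)|^2g(|\lambda|)\,d\lambda .$$

**Theorem 2.6.** *Let $(\xi_j)$ be a stationary Gaussian process with mean $0$, variance $1$ and spectral density $f$. Suppose that $1/\kappa\le f(\lambda)\le\kappa g(|\lambda|)$ for an envelope $g$. Then, for all measurable $a:\mathbb R\to\mathbb R$ with $[a]<\infty$ and all finitely supported real $c$,*

$$\log\operatorname E\exp\Big(\sum_jc_j\big(a(\xi_j)-\operatorname Ea(\xi_j)\big)\Big)\le C_\kappa[a]^2|c|_g^2,$$

*where $C_\kappa$ depends only on $\kappa$.*

**Corollary 2.2.** *Under Assumption 1, the right-hand side can be replaced by $C[a]^2\operatorname{Var}(\sum c_j\xi_j)$. Moreover, for every $n$ and every convex $\Psi:\mathbb R^n\to\mathbb R$,*

$$\operatorname E\Psi\big((a(\xi_j)-\operatorname Ea(\xi_j))_{j\le n}\big)\le\operatorname E\Psi\big(C[a](\xi_j)_{j\le n}\big).$$

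**Remark 2.3.** The reduction principle for LRD processes compares partial sums of $a(\xi_j)$ with those of $\xi_j$ in $L^2$. Corollary 2.2 is a one-sided analogue for all weights and on the exponential scale. It is sharp up to a constant whenever $\operatorname E[Za(Z)]\neq0$, because

$$\operatorname{Var}\Big(\sum c_ja(\xi_j)\Big)\ge(\operatorname E[Za(Z)])^2\operatorname{Var}\Big(\sum c_j\xi_j\Big).$$

For $c_j=(-1)^j$, $j\le n$, our proxy has order $n$. The bounds quoted in the introduction give $n^{2-D}L(n)$.

## 3. Outline of proofs and auxiliary results

The proof of Theorem 2.6 combines three known devices. We smooth $a$ by splitting off white noise, as in Barber and Kolar (2018). We then apply the variational formula of Boué and Dupuis (1998) with frequency in the role of time, as do Barashkov and Gubinelli (2020). Finally, we bound the effect of the resulting random shift by the telescoping argument of Meyer (1981) for compositions in Sobolev spaces.

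We collect some elementary estimates first.

**Lemma 3.1.**

*(a) There are envelopes $g_1\asymp f_\xi$ and $g_2\asymp f_\eta$ on $(0,\pi]$.*

*(b) For $m\le n$, we have $d_\xi(m)d_\eta(m)\le C\varepsilon_m$ and $c\,n^{-1/2}\le\varepsilon_n\le C\varepsilon_m$.*

*(c) Both $\operatorname{Var}(m^{-1}\sum_{j\le m}\xi_j)$ and $\operatorname E\|m^{-1}\sum_{j\le m}U_j\|^2$ are at most $Cd_\xi(m)^2$, and likewise for the second series. The constant depends on $G_i$ only through $[G_i]$.*

Applying Theorem 2.6 once to each series reduces $\Delta_{n,m}(s,t)$ to a Gaussian quadratic form. This gives the following bound.

**Proposition 3.1.** *For $p\ge2$,*

$$(\operatorname E_0\|\Delta_{n,m}\|^p)^{1/p}\le C\big\{\varepsilon_m\sqrt{p/K}+d_\xi(m)d_\eta(m)\,p/K\big\}.$$

*The constant depends on $G_i$ only through $[G_i]$.*

For Theorem 2.2 we shift both Gaussian processes on the first half of the sample. It is known that such shifts govern large deviations of strongly correlated Gaussian fields; see Bolthausen and Deuschel (1993). Put $A_i(u)=\|\operatorname Ee^{isG_i(Z+u)}-\operatorname Ee^{isG_i(Z)}\|$.

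**Proposition 3.2.** *For $n\ge2$ and $u,v\in\mathbb R$, the event*

$$\|\Delta_{n,n}\|\ge\tfrac29\big(A_1(u)-Cd_\xi(n)\big)_+\big(A_2(v)-Cd_\eta(n)\big)_+-C\varepsilon_n$$

*has $P_0$-probability at least $\frac14\exp\big(-Cu^2d_\xi(n)^{-2}-Cv^2d_\eta(n)^{-2}\big)$.*

The power statements need a variance bound that is uniform in the cross-spectrum.

**Proposition 3.3.** *Fix $m$, and let $M=B$; or let $m=1$ and let $M$ be the identity. For multiples $N$ of $m$, put $S_N=N^{-1}\sum_{i,j\le N}M_{ij}U_i\otimes V_j$. There are constants $\bar r_m>0$ and $C_m$, with $\bar r_1=1/2$, and a sequence $\omega_N\to0$ such that every Gaussian alternative with $\bar r:=\max_{|h|<m}|r(h)|\le\bar r_m$ satisfies*

$$\operatorname E\|S_N-\operatorname ES_N\|^2\le C_m\big(\operatorname E_0\|S_N\|^2+N^{-1}+\omega_N\bar r^2\big).$$

**Corollary 3.1.** *For Hermite rank one, uniformly over $\mathcal G$ and $1\le m\le n$, as $n\to\infty$,*

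$$\operatorname E\|\Delta_{n,m}-\operatorname E\,U_1\otimes V_1\|\le C\varepsilon_m+o(1)\,\delta .$$

For the minimax lower bound we place the dependence at those frequencies where it is hardest to see. We write $\operatorname{KL}$ for Kullback–Leibler divergence.

**Proposition 3.4.** *For Hermite rank one and each $m\geq1$, there is an ergodic alternative $Q_m\in\mathcal G$ with $\delta\ge c\,\varepsilon_m$ such that, for samples of any size $n\ge m$,*

$$\operatorname{KL}(Q_m\,|\,P_0)\le\frac n{20m}.$$

## 4. Finite sample performance

Consider Hermite rank one, $D_\xi=D_\eta=D$ and $L_\xi,L_\eta\asymp1$.

Let first $D<1/2$, and let $\alpha$ and $\delta$ be small. By Theorem 2.4, the number of observations needed to detect all alternatives in $\mathcal G$ at distance $\delta$ has order

$$\delta^{-1/D}\log(1/\alpha),$$

and the locally centred test achieves this. By Theorem 2.2(ii) and Corollary 3.1, the ordinary test needs at least a constant times

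$$\delta^{-1/D}\big(\log(1/\alpha)\big)^{1/D}.$$

Now let $D=0.6$, the value that Betken and Dehling take as typical for river discharges. Fix an ergodic alternative with $0<\delta<\delta_0$. By Theorems 2.1 and 2.3, $-\log p_{n,n}$ has exact order $n^{0.6}$. For large fixed $m$, $-\log p_{n,m}$ grows at least linearly.

These comparisons concern orders of magnitude, and we have not evaluated the constants or run simulations. Exact critical values depend on the marginal laws. Theorem 2.1 and Remark 2.1(iii) bound them, but we do not provide a data-driven calibration. Minimax rates for higher Hermite ranks remain open.

## Appendix: Proofs

We use Karamata's theorem and Potter's bounds as in Bingham, Goldie and Teugels (1987). Under Assumption 1, Potter's bounds hold globally: for each $\epsilon>0$, $L_\xi(y)/L_\xi(z)\le C_\epsilon\max(y/z,z/y)^\epsilon$. We also use the following consequence of the data processing inequality, valid for every event $E$:

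$$\operatorname{KL}(Q\,|\,P)\ge Q(E)\log\frac1{P(E)}-\log2 . \tag{2}$$

### Proof of Theorem 2.6

In this proof constants depend only on $\kappa$. We may assume $[a]=1$. We may also assume that $a$ is bounded, since truncation does not increase $[a]$ and Fatou's lemma then gives the general case. Write $(\nabla u)_j=u_{j+1}-u_j$.

*Step 1: smoothing.* Let $\sigma^2=1/\kappa\le1$. In distribution, $\xi=\zeta+\sigma\epsilon$, where $\zeta$ has spectral density $f-\sigma^2$ and $\epsilon$ is independent standard Gaussian white noise. Put $b(y)=\operatorname Ea(y+\sigma Z)$.

Since $|a(y+\sigma Z)-a(y)|\le1+|Z|$, the centred variable $a(y+\sigma Z)-b(y)$ is sub-Gaussian uniformly in $y$. Hence

$$\operatorname E\Big[\exp\sum_jc_j\big(a(\xi_j)-b(\zeta_j)\big)\,\Big|\,\zeta\Big]\le e^{C|c|^2}\le e^{C|c|_g^2}.$$

It remains to treat $\sum c_jb(\zeta_j)$. We have $|b'|,|b''|\le C$, because

$$b'(y)=\sigma^{-1}\operatorname E[(a(y+\sigma Z)-a(y))Z],\qquad b''(y)=\sigma^{-2}\operatorname E[(a(y+\sigma Z)-a(y))(Z^2-1)].$$

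*Step 2: frequency bands.* For $k\ge0$, let $\lambda_k=\sup\{\lambda:g(\lambda)\ge2^k\}$, with $\sup\emptyset=0$, and let $\Lambda_k=\{\lambda_{k+1}<|\lambda|\le\lambda_k\}$. An envelope is continuous. So $2^k\le g<2^{k+1}$ on $\Lambda_k$, and $g(\lambda_k)=2^k$ when $\lambda_k>0$. Monotonicity of $\lambda g(\lambda)$ gives

$$\lambda_{k+1}\le\lambda_k/2. \tag{3}$$

Write $\zeta=\sum_k\zeta^k$, with independent stationary Gaussian processes $\zeta^k$ of spectral density $(f-\sigma^2)1_{\Lambda_k}$. By bounded convergence it suffices to treat $\zeta=\sum_{k<T}\zeta^k$, uniformly in $T$.

Each $\zeta^k$ is the convolution of a white noise with the real even sequence $\psi_k$ given by $\hat\psi_k=((f-\sigma^2)1_{\Lambda_k})^{1/2}$. Let $d$ be the size of the support of $c$. Choose a $d$-dimensional subspace of $\ell^2$ containing $\psi_k(j-\cdot)$ for all $j$ in this support, and identify it isometrically with $\mathbb R^d$. Splitting off the projection of the white noise on this subspace gives

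$$\zeta^k=\psi_k*Z_k+\tilde\zeta^k .$$

Here $Z_k$ is standard normal in $\mathbb R^d$, $\tilde\zeta^k$ vanishes on the support of $c$, and all these objects are independent. For $z\in\ell^2$, Plancherel's identity gives

$$|\psi_k*z|\le C2^{k/2}|z|,\qquad|\nabla(\psi_k*z)|\le C\lambda_k2^{k/2}|z|. \tag{4}$$

*Step 3: the variational formula.* Let $W$ be a Brownian motion in $\mathbb R^d$ on $[0,T]$. Boué and Dupuis (1998) show that, for bounded measurable $F$,

$$\log\operatorname Ee^{F(W)}=\sup_v\operatorname E\Big[F\Big(W+\int_0^\cdot v_t\,dt\Big)-\frac12\int_0^T|v_t|^2dt\Big], \tag{5}$$

where $v$ ranges over square-integrable processes that are progressively measurable for the filtration of $W$.

Take $W$ independent of the $\tilde\zeta^k$, and let $Z_k$ be its increment over $[T-k-1,T-k]$. Thus low frequencies are revealed first. Let $F(W)=\sum c_jb(\zeta_j)$.

Fix $v$. Let $z_k$ be its integral over $[T-k-1,T-k]$, and put

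$$h^k=\psi_k*z_k,\qquad\gamma_k^2=\operatorname E|z_k|^2,\qquad\Gamma^2=\sum_k\gamma_k^2\le\operatorname E\int_0^T|v_t|^2dt .$$

Define $u(j)=\operatorname Eb(\zeta_j+\sum_kh^k_j)-\operatorname Eb(\zeta_j)$ for all $j\in\mathbb Z$. We will prove that

$$\int_{-\pi}^\pi\frac{|\hat u(\lambda)|^2}{g(|\lambda|)}\,d\lambda\le C\Gamma^2. \tag{6}$$

Then $\sum c_ju(j)\le C|c|_g\Gamma$ by the Cauchy–Schwarz inequality. By (5),

$$\log\operatorname Ee^{F-\operatorname EF}\le\sup_{\Gamma\ge0}\big(C|c|_g\Gamma-\Gamma^2/2\big)=C^2|c|_g^2/2,$$

which proves the theorem.

*Step 4: telescoping.* Add the shifts one at a time, beginning with $h^{T-1}$. The process $\sum_{l<k}\zeta^l$ is stationary and independent of $(\zeta^l,h^l)_{l\ge k}$. Integrating it out gives $u=\sum_ku_k$, where

$$u_k(j)=\operatorname E\big[b_k(y_j^k+h^k_j)-b_k(y_j^k)\big],\qquad y^k=\sum_{l\ge k}\zeta^l+\sum_{l>k}h^l,\qquad b_k(y)=\operatorname Eb\Big(y+\sum_{l<k}\zeta_0^l\Big).$$

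The function $\Phi(y,h)=b_k(y+h)-b_k(y)$ satisfies $|\Phi|\le C|h|$, $|\partial_h\Phi|\le C$ and $|\partial_y\Phi|\le C\min(1,|h|)$. Hence $|u_k(j)|\le C\operatorname E|h_j^k|$ and

$$|\nabla u_k(j)|\le C\operatorname E\Big[|\nabla h_j^k|+|h_j^k|\,\Big|\sum_{l\ge k}\nabla\zeta_j^l\Big|+\sum_{l>k}|\nabla h_j^l|\Big].$$

The process $\sum_{l\ge k}\zeta^l$ has variance at most $1$ and spectrum in $[-\lambda_k,\lambda_k]$. Its increments therefore have variance at most $\lambda_k^2$. Apply the Cauchy–Schwarz inequality to each expectation, take $\ell^2$ norms in $j$, and use (3) and (4). This yields

$$|u_k|\le C2^{k/2}\gamma_k,\qquad|\nabla u_k|\le C\sum_{l\ge k}\lambda_l2^{l/2}\gamma_l\le C\lambda_k2^{k/2}\gamma_k', \tag{7}$$

where $\gamma_k'=\sum_{l\ge k}2^{-(l-k)/2}\gamma_l$.

*Step 5: summation.* We claim that, for all $i,k$,

$$2^{-i/2}\|\hat u_k\|_{L^2(\Lambda_i)}\le C2^{-|i-k|/2}\gamma_k'.$$

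For $i\ge k$ this is the first bound in (7). For $i<k$ we may assume $\lambda_k>0$, since otherwise $u_k=0$. On $\Lambda_i$, the symbol of $\nabla$ has modulus at least $2\lambda_{i+1}/\pi\ge2^{k-i}\lambda_k/\pi$. So the claim follows from the second bound in (7).

Two applications of Young's convolution inequality now give

$$\int\frac{|\hat u|^2}{g}\le C\sum_i\Big(\sum_k2^{-|i-k|/2}\gamma_k'\Big)^2\le C\sum_k\gamma_k'^2\le C\Gamma^2,$$

which is (6). ∎

### Proof of Lemma 3.1

(a) Put $g(\lambda)=\sup_{0<\mu\le\pi}f_\xi(\mu)\min(1,\mu/\lambda)$. Then $g$ is nonincreasing, $\lambda g(\lambda)$ is nondecreasing, and $g\ge f_\xi$. Potter's bounds give $g\le Cf_\xi$. Take $g_1=g/g(\pi)$, and define $g_2$ likewise.

(b) We have $g_1(1/m)\asymp md_\xi(m)^2$, and similarly for $g_2$. On $[1/m,2/m]$ we have $g_i\ge g_i(1/m)/2$, which gives the first inequality. For $\lambda\le1/m$ we have $g_i(\lambda)\le g_i(1/m)/(m\lambda)$. Hence

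$$\varepsilon_n^2=\frac mn\varepsilon_m^2+\frac1n\int_{1/n}^{1/m}f_\xi f_\eta\le\varepsilon_m^2+Cd_\xi(m)^2d_\eta(m)^2\le C\varepsilon_m^2 .$$

The lower bound holds because $n\varepsilon_n^2$ increases.

(c) By Karamata's theorem,

$$\operatorname{Var}\Big(\frac1m\sum_{j\le m}\xi_j\Big)\le\frac C{m^2}\int_0^\pi\min(m^2,\lambda^{-2})f_\xi(\lambda)\,d\lambda\le Cd_\xi(m)^2.$$

Theorem 2.6 and part (a) give $\operatorname{Var}(m^{-1}\sum_{j\le m}a(\xi_j))\le C[a]^2d_\xi(m)^2$. Apply this to the real and imaginary parts of $e^{isG_1}$ and integrate over $s$, using

$$[e^{isG}]\le\min(2,[G]|s|),\qquad\int\min(2,[G]|s|)^2s^{-2}ds=8[G]. \tag{8}$$

This proves (c). ∎

### Proof of Corollary 2.2

The first statement follows from Lemma 3.1(a). Let $R$ be the covariance matrix of $(\xi_j)_{j\le n}$. By the first statement, the centred vector $R^{-1/2}(a(\xi_j)-\operatorname Ea(\xi_j))_{j\le n}/(C[a])$ has tails at most $2e^{-y^2/2}$ in every unit direction. By van Handel (2025, Theorem 1.1), such a vector is dominated in convex order by a universal multiple of a standard Gaussian vector. Apply $R^{1/2}$ to both vectors. ∎

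### Proof of Proposition 3.1

Let $a,b$ be real functions with $[a]=[b]=1$. Let $\mathbf a,\mathbf b\in\mathbb R^N$ have entries $a(\xi_j)-\operatorname Ea(\xi_j)$ and $b(\eta_j)-\operatorname Eb(\eta_j)$, and put $S=\mathbf a^\top B\mathbf b$. Define symmetric matrices $T_1,T_2$ by $c^\top T_ic=|Bc|_{g_i}^2$.

Let $W\sim N(0,T_1)$ be independent of the data. Then $BW=W$. We apply Theorem 2.6, with constant $C_0$, first given $\eta$ and then given $W$:

$$\operatorname E_0e^{yS}\le\operatorname Ee^{C_0y^2\mathbf b^\top T_1\mathbf b}=\operatorname Ee^{\sqrt{2C_0}\,yW^\top\mathbf b}\le\operatorname Ee^{2C_0^2y^2W^\top T_2W}.$$

Diagonalizing the quadratic form shows that the last expression is at most $\exp(4C_0^2y^2\operatorname{tr}T_1T_2)$ if $8C_0^2y^2\|T_1\|_{op}\|T_2\|_{op}\le1$. The usual moment bound for subexponential variables gives

$$(\operatorname E_0|S|^p)^{1/p}\le C\Big(\sqrt{p\operatorname{tr}T_1T_2}+p\sqrt{\|T_1\|_{op}\|T_2\|_{op}}\Big). \tag{9}$$

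To estimate the matrices, put $\bar g_i=g_i(1/m)$ and $h_i(\lambda)=g_i(\max(|\lambda|,1/m))$. Then $T_i\preceq BH_iB+R_i$, where

$$c^\top H_ic=\frac1{2\pi}\int|\hat c|^2h_i,\qquad c^\top R_ic=\frac1{2\pi}\int_{|\lambda|\le1/m}|\widehat{Bc}|^2g_i .$$

Clearly $\|H_i\|_{op}\le\bar g_i$. For $R_i$ we use $\lambda^2g_i(|\lambda|)\le\bar g_i/m^2$ on $|\lambda|\le1/m$ in two ways.

- The sequence $w$ of partial sums of $Bc$ vanishes at the end of each block. So $|w|\le m|c|$ and $|\widehat{Bc}(\lambda)|\le|\lambda||\hat w(\lambda)|$. This gives $\|R_i\|_{op}\le\bar g_i$.
- The vector $e_\lambda=(e^{ij\lambda})_{j\le N}$ varies by at most $m|\lambda|$ on each block. So $|Be_\lambda|^2\le Nm^2\lambda^2$. This gives $\operatorname{tr}R_i\le K\bar g_i$.

Since $I-B$ is a projection of rank $K$, it follows that

$$\operatorname{tr}T_1T_2\le\|H_1^{1/2}BH_2^{1/2}\|_{HS}^2+3K\bar g_1\bar g_2\le2\operatorname{tr}H_1H_2+5K\bar g_1\bar g_2 .$$

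Both $h_i$ decrease in $|\lambda|$, so $(h_1(\lambda)-h_1(\mu))(h_2(\lambda)-h_2(\mu))\ge0$. Symmetrizing in $\lambda$ and $\mu$ gives

$$\operatorname{tr}H_1H_2=\frac1{4\pi^2}\iint h_1(\lambda)h_2(\mu)\Big|\sum_{j\le N}e^{ij(\lambda-\mu)}\Big|^2d\lambda\,d\mu\le\frac N{2\pi}\int h_1h_2 .$$

Altogether,

$$\|T_i\|_{op}\le2\bar g_i,\qquad\operatorname{tr}T_1T_2\le CK\Big(\bar g_1\bar g_2+m\int_{1/m}^\pi g_1g_2\Big). \tag{10}$$

By Lemma 3.1, the trace is at most $CKm^2\varepsilon_m^2$, and $\sqrt{\bar g_1\bar g_2}\le Cm\,d_\xi(m)d_\eta(m)$. Apply (9) to the real and imaginary parts of $e^{isG_1}$ and $e^{itG_2}$. By (1),

$$(\operatorname E_0|\Delta_{n,m}(s,t)|^p)^{1/p}\le C[e^{isG_1}][e^{itG_2}]\big\{\varepsilon_m\sqrt{p/K}+d_\xi(m)d_\eta(m)p/K\big\}.$$

Square this bound and integrate. Minkowski's inequality in $L^{p/2}$ and (8) complete the proof. ∎

### Proof of Theorem 2.1

Apply Markov's inequality and Proposition 3.1 with $p=x$. For the bound in Remark 2.1(iii), use the envelopes $g_1=g_2=\pi/\lambda$ in (9) and (10). ∎

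### Proof of Proposition 3.2

Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $h=1_{\{1,\dots,n_1\}}$. Let $Q$ be the law of $(\xi_j+uh_j,\eta_j+vh_j)_{j\le n}$ with $\xi,\eta$ independent. If $R$ is the covariance matrix of $(\xi_j)_{j\le n}$, then

$$h^\top R^{-1}h=\sup_{c\neq0}\frac{(c^\top h)^2}{c^\top Rc}\le\frac1{2\pi}\int\frac{|\hat h|^2}{f_\xi}\le C\int_0^\pi\frac{\min(n^2,\lambda^{-2})}{f_\xi(\lambda)}\,d\lambda\le\frac C{d_\xi(n)^2},$$

by the Cauchy–Schwarz inequality and Karamata's theorem. Hence

$$\operatorname{KL}(Q\,|\,P_0)\le Cu^2d_\xi(n)^{-2}+Cv^2d_\eta(n)^{-2}.$$

Mark quantities computed from the two halves by one and two primes. The decomposition of a covariance into parts within and between groups reads

$$\Delta_{n,n}=\frac{n_1}n\Delta'+\frac{n_2}n\Delta''+\frac{n_1n_2}{n^2}(\varphi_X'-\varphi_X'')\otimes(\varphi_Y'-\varphi_Y''),$$

and $n_1n_2/n^2\ge2/9$.

Under $Q$, each half is a sample from the hypothesis. The first half has transformations $G_1(\cdot+u)$ and $G_2(\cdot+v)$, whose seminorms are those of $G_1$ and $G_2$. Also $\varepsilon_{n_i}^2\le3\varepsilon_n^2$, $d_\xi(n_i)\asymp d_\xi(n)$ and $d_\eta(n_i)\asymp d_\eta(n)$. By Proposition 3.1, Lemma 3.1(c) and Markov's inequality, with $Q$-probability at least $1/2$,

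$$\|\Delta'\|+\|\Delta''\|\le C\varepsilon_n,\quad\|\varphi_X'-\varphi_X''\|\ge A_1(u)-Cd_\xi(n),\quad\|\varphi_Y'-\varphi_Y''\|\ge A_2(v)-Cd_\eta(n).$$

Now apply (2). ∎

### Proof of Theorem 2.2

(i) By Proposition 3.2, the bound holds with $\delta_0=\frac29\sup A_1\sup A_2$.

Suppose that $A_i\equiv0$. Then $u\mapsto\operatorname Ee^{isG_i(Z+u)}$ is constant for every $s$. By completeness of the normal location family, each $e^{isG_i}$ is almost everywhere constant. This contradicts Assumption 2, so $\delta_0>0$.

The identity $\|e^{isy}-e^{isz}\|^2=2\pi|y-z|$ gives $\|\operatorname Ee^{isG_i(Z+u)}-e^{isG_i(u)}\|\le C$. Therefore

$$A_i(u)\ge(2\pi|G_i(u)-G_i(0)|)^{1/2}-C,$$

and $\delta_0=\infty$ if one of the $G_i$ is unbounded.

(ii) We have $A_1(u)=\|\operatorname E[U_1e^{u\xi_1-u^2/2}]\|=|u|\|J_1\|+O(u^2)$ as $u\to0$, and likewise for $A_2$. In Proposition 3.2 take

$$u=c_0\min\{1,\sqrt x\,d_\xi(n)\},\qquad v=c_0\min\{1,\sqrt x\,d_\eta(n)\}.$$

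For small $c_0$ we have $A_1(u)\ge cu$ and $A_2(v)\ge cv$, and the probability is at least $\frac14e^{-x/4}>e^{-x}$. So $q_{n,n}(e^{-x})$ is at least the threshold in that proposition.

If both $x$ and $n$ exceed a large constant, then $Cd_\xi(n)\le A_1(u)/2$ and $Cd_\eta(n)\le A_2(v)/2$, and the claim follows. Otherwise $\chi_n(x)\le C\varepsilon_n$ by Lemma 3.1(b), and the claim is trivial. ∎

### Proof of Theorem 2.3

(i) By (1) and the ergodic theorem in Hilbert space, $\|\Delta_{n,n}\|\to\delta$ almost surely, as in Betken and Dehling (2021). Apply Theorem 2.2(i) with $y\in(\delta,\delta_0)$.

(ii) The first term in the second form of (1) converges almost surely to $\operatorname E\,U_1\otimes V_1$. The last term has norm at most

$$\Big(\frac1K\sum_k\|\bar U_k\|^2\Big)^{1/2}\Big(\frac1K\sum_k\|\bar V_k\|^2\Big)^{1/2}.$$

Each marginal process is mixing, so these two averages converge to their expectations. Lemma 3.1 gives $\liminf_n\|\Delta_{n,m}\|\ge\delta-C\varepsilon_m$.

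Theorem 2.1 with $x=K$ gives $P_0(\|\Delta_{n,m}\|\ge C\varepsilon_m)\le e^{-K}$. If $\delta/\varepsilon_m$ exceeds a large enough constant, then eventually $p_{n,m}\le e^{-\lfloor n/m\rfloor}$. ∎

### Proof of Proposition 3.3

Choose $\bar r_m\le1/2$ so small that the covariance matrix of $(\xi_j,\eta_j)_{j\le m}$ has eigenvalues bounded away from zero whenever $\bar r\le\bar r_m$. This is possible because the spectral densities are bounded below. For $m=1$, the value $1/2$ works.

Fix $s,t$, and put $a=e^{isG_1}-\varphi_X(s)$ and $b=e^{itG_2}-\varphi_Y(t)$. Then $|a(y)|\le[a](2+|y|)$, and likewise for $b$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$. In terms of Wick products (Janson, 1997), the chaos expansion is

$$a(\xi_i)b(\eta_j)=\sum_{k,l\ge0}c_{kl}(r(j-i))\,{:}\xi_i^k\eta_j^l{:}\,,\qquad c_{kl}(r)=\frac{(-1)^{k+l}}{k!\,l!}\iint a(y)b(z)\,\partial_y^k\partial_z^l\phi_r(y,z)\,dy\,dz .$$

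Differentiating in $r$ gives $|c_{kl}(r)-c_{kl}(0)|\le C_{kl}[a][b]|r|$ for $|r|\le1/2$. Fix an integer $q>1/\min(D_\xi,D_\eta)$.

*Orders $1\le k+l<q$.* Symmetrization of tensors is a contraction. So for any coefficients $w_{ij}$,

$$\operatorname E\Big|\sum_{i,j}w_{ij}\,{:}\xi_i^k\eta_j^l{:}\Big|^2\le(k+l)!\sum_{i,j,i',j'}w_{ij}\overline{w_{i'j'}}\,\rho_\xi(i-i')^k\rho_\eta(j-j')^l. \tag{11}$$

Under $P_0$ there is equality with $k!\,l!$ in place of $(k+l)!$, and terms with different $(k,l)$ are orthogonal. For $w_{ij}=c_{kl}(0)M_{ij}/N$, the right-hand side of (11) is therefore at most $2^q\operatorname E_0|S_N(s,t)|^2$.

The absolute row and column sums of $M$ are at most $2$. For $w_{ij}=(c_{kl}(r(j-i))-c_{kl}(0))M_{ij}/N$, the right-hand side of (11) is therefore at most $C[a]^2[b]^2\bar r^2\omega_N$, where

$$\omega_N=\frac1N\sum_{|h|<N}(|\rho_\xi(h)|+|\rho_\eta(h)|)\to0 .$$

*Orders $k+l\ge q$.* Let $F_i$ be the contribution of these orders from block $i$ to $NS_N(s,t)$. Then $\operatorname E|F_i|^2\le C_m[a]^2[b]^2$. Let $\varrho_i$ be the largest canonical correlation between the Gaussian vectors of two blocks at distance $i$. Conditional expectation acts on the chaos of order $p$ as the $p$-th tensor power of a projection. Hence

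$$|\operatorname E F_i\overline{F_{i'}}|\le\varrho_{|i-i'|}^q\operatorname E|F_1|^2;$$

compare Arcones (1994, Lemma 1). By the choice of $\bar r_m$,

$$\sum_i\varrho_i^q\le C_m\sum_{h\in\mathbb Z}\big(|\rho_\xi(h)|^q+|\rho_\eta(h)|^q+|r(h)|^q\big).$$

Both spectral densities lie in $L^{q/(q-1)}$, and the cross-spectral density is bounded in modulus by $\sqrt{f_\xi f_\eta}$. By the Hausdorff–Young inequality, the last sum is bounded uniformly in the alternative. These orders thus contribute at most $C_m[a]^2[b]^2/N$ to the variance of $S_N(s,t)$.

Add the finitely many contributions and integrate over $(s,t)$, using (8). ∎

### Proof of Corollary 3.1

The Hermite expansion and the Cauchy–Schwarz inequality give

$$\|\operatorname E\,U_0\otimes V_h-r(h)J_1\otimes J_2\|\le r(h)^2\big(\operatorname E\|U_1\|^2\operatorname E\|V_1\|^2\big)^{1/2}. \tag{12}$$

By the choice of $r_0$, it follows that $\delta\asymp|r(0)|$ on $\mathcal G$.

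Apply Proposition 3.3 with the identity matrix to $S_N=N^{-1}\sum_{j\le N}U_j\otimes V_j$. By (1) with a single block, Proposition 3.1 and Lemma 3.1, we have $\operatorname E_0\|S_N\|^2+1/N\le C\varepsilon_N^2\le C\varepsilon_m^2$. Since $N>n/2$,

$$\operatorname E\|S_N-\operatorname E\,U_1\otimes V_1\|\le C\varepsilon_m+o(1)\delta .$$

By Lemma 3.1, the last term of (1) has expected norm at most $Cd_\xi(m)d_\eta(m)\le C\varepsilon_m$, whatever the joint law. ∎

### Proof of Proposition 3.4

Let $Q_m$ have cross-spectral density $\gamma\sqrt{f_\xi f_\eta}$, where

$$\gamma(\lambda)=\frac{c_1\sqrt{f_\xi(\lambda)f_\eta(\lambda)}}{m\varepsilon_m}\,1\{|\lambda|\ge1/m\}.$$

By Lemma 3.1, $\gamma\le Cc_1$. Moreover $r(0)=c_1\varepsilon_m/\pi$ and $\int\gamma^2=2c_1^2/m$. For small $c_1$, not depending on $m$, we thus have $\gamma\le1/2$ and $Q_m\in\mathcal G$. By (12), $\delta\ge c\,\varepsilon_m$. The law is ergodic because it is Gaussian with a spectral density.

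Let $\sigma_1,\dots,\sigma_n$ be the canonical correlations between $(\xi_j)_{j\le n}$ and $(\eta_j)_{j\le n}$. They are at most $\sup\gamma\le1/2$. Let $p_1,\dots,p_n$ be an orthonormal basis, in $L^2(f_\xi\,d\lambda/2\pi)$, of the trigonometric polynomials with frequencies $1,\dots,n$. The Gaussian formula for the divergence and Bessel's inequality give

$$\operatorname{KL}(Q_m\,|\,P_0)\le-\frac12\sum_i\log(1-\sigma_i^2)\le\sum_i\sigma_i^2\le\frac1{2\pi}\int\gamma^2f_\xi\sum_i|p_i|^2 .$$

Now $\sum_i|p_i(\lambda)|^2$ is the supremum of $|p(\lambda)|^2$ over such polynomials $p$ of norm one. Each $p$ is reproduced by convolution with $D_n(u)=\sum_{j\le n}e^{iju}$, and $|D_n(u)|\le Cn/(1+n|u|)$ for $|u|\le\pi$.

Extend $f_\xi$ periodically. For $1/n\le|\lambda|\le\pi$, Potter's bounds give $f_\xi(\lambda)/f_\xi(\lambda-u)\le C(1+n|u|)^{1-D_\xi/2}$. By the Cauchy–Schwarz inequality,

$$f_\xi(\lambda)|p(\lambda)|^2\le\frac1{2\pi}\int_{-\pi}^\pi|D_n(u)|^2\frac{f_\xi(\lambda)}{f_\xi(\lambda-u)}\,du\le C\int\frac{n^2\,du}{(1+n|u|)^{1+D_\xi/2}}\le Cn .$$

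Since $n\ge m$, this holds on the support of $\gamma$. Hence $\operatorname{KL}(Q_m\,|\,P_0)\le Cc_1^2n/m$, and it remains to take $c_1$ small. ∎

### Proof of Theorem 2.4

We have $K\ge x/2$ and $n/m\le2x$.

(i) Theorem 2.1 and Lemma 3.1(b) give $q_{n,m}(\alpha)\le C\varepsilon_m$. This is at most $\delta/2$ when $C_\beta$ is large. Acceptance then implies $\|\Delta_{n,m}-\operatorname E\,U_1\otimes V_1\|\ge\delta/2$. By Corollary 3.1, this event has probability at most $C/C_\beta+o(1)$.

(ii) By (2) and Proposition 3.4, any level-$\alpha$ test, randomized or not, has power at most $(x/10+\log2)/x<1/2$ against $Q_m$.

For Remark 2.2, fix $m$ and let $p_n$ be any valid p-values. The same two results give $\limsup_nQ_m(p_n\le e^{-n/(2m)})\le1/10$. So no test attains the exponent $1/m$ at $Q_m$, although $\delta\ge c\,\varepsilon_m$ there. ∎

### Proof of Corollary 2.1

Let $\theta<1$. Then $d_\xi(m)\to0$, and Potter's bounds give $d_\xi(m)/d_\xi(n)\le Cx^{(1+D_\xi)/4}=o(\sqrt x)$. The same holds for $\eta$. Thus $\varepsilon_m\asymp d_\xi(m)d_\eta(m)=o(\chi_n(x))$.

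Let $\theta>1$. Then $\varepsilon_m\asymp\sqrt{x/n}$. This is of smaller order than each of $1$, $\sqrt x\,d_\xi(n)$, $\sqrt x\,d_\eta(n)$ and $x\,d_\xi(n)d_\eta(n)$. So again $\varepsilon_m=o(\chi_n(x))$.

The locally centred test has power tending to $1$ by Theorem 2.4(i). Since $\varepsilon_n\le C\varepsilon_m$, Theorem 2.2(ii) gives $q_{n,n}(\alpha)\ge c\,\chi_n(x)$ for large $n$. Corollary 3.1 gives $\operatorname E\|\Delta_{n,n}\|\le C(\delta+\varepsilon_n)=o(\chi_n(x))$. Markov's inequality completes the proof. ∎

### Proof of Theorem 2.5

(i) By (1) and (12),

$$\operatorname E\Delta_{n,m}=\tau_n\Big(r(0)-\frac1{m^2}\sum_{i,j\le m}r(j-i)\Big)J_1\otimes J_2+O(\tau_n^2).$$

The double average is a covariance of two block means, so its modulus is at most $Cd_\xi(m)d_\eta(m)$. For large fixed $m$ the bracket is therefore nonzero.

Propositions 3.1 and 3.3 give $\operatorname E\|\Delta_{n,m}-\operatorname E\Delta_{n,m}\|^2=O(1/n)+o(\tau_n^2)=o(\tau_n^2)$. Theorem 2.1 gives $q_{n,m}(\alpha)=O(n^{-1/2})=o(\tau_n)$. Hence the power tends to $1$.

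(ii) For large $n$ the alternatives lie in $\mathcal G$, and $\delta=o(\varepsilon_n)$. Corollary 3.1 gives $\operatorname E\|\Delta_{n,n}\|\le C\varepsilon_n$. Since $\theta<1$, Theorem 2.2(ii) gives $q_{n,n}(\alpha)\ge(c\log(1/\alpha)-C)\varepsilon_n$ for large $n$. Markov's inequality proves the claim when $\log(1/\alpha)$ exceeds a constant. Otherwise the claim holds after enlarging $C$. ∎
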